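\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\res}{\mathcal{E}}

\begin{document}
\title{\bf Exact and Order-Optimal Backstepping Density Control for Heterogeneous Two-Stage Systems with Nondegenerate Noise in Smooth Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

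\begin{abstract}
This work determines how accurately the position density of heterogeneous two-stage stochastic systems can be controlled inside a reflecting boundary. The backstepping theorem of Zheng, Han and Lin leaves a residual error. We show that one number $\theta$, computed from the target and the noise at the boundary, decides whether this error can be removed. Let the power of a control be the long-run average of $\E[\|u\|^2+\|v\|^4]$, where $u$ is the input and $v$ the velocity. If $\theta>0$, a decentralized feedback of finite power makes the density converge exponentially to the target, with no residual. If $\theta\le0$, no control of finite power achieves convergence. The least $L^2$ residual at large power $P$ is then of exact order $P^{-29/2}$ for $\theta=0$ and $P^{-5/2}$ for $\theta<0$. The lower bounds cover centralized and history-dependent controls. We assume a smooth connected boundary, a smooth positive target, nondegenerate noise, time-invariant position noise, and a boundary correlation between the two stages that depends only on position. An example with mobile robots exhibits all three cases.
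\end{abstract}

\section{Introduction}
In coverage and deployment tasks, a large group of agents must spread over a region according to a given profile. We ask when this can be done exactly if each agent is noisy and its input acts on its position only through its velocity.

For first-order agents the question is well understood. Positive targets can be stabilized by density feedback \cite{eren,zheng-transport,emerick} or by a drift computed from the target \cite{bilinear}, and there are extensions to driftless nonholonomic agents \cite{nonholonomic}. Beyond first order, there are continuum designs for noise-free double integrators \cite{nikitin}, port-Hamiltonian density feedback \cite{wu}, and finite-horizon steering of inertial swarms \cite{kinetic}. For linear systems, the stationary covariances that feedback can assign are known \cite{chen}.

The closest work is that of Zheng, Han and Lin \cite{source}. They consider heterogeneous systems with noise in both position and velocity, confined by a reflecting boundary. Their backstepping law makes each velocity track a density feedback. Their main result \cite[Theorem 3]{source} bounds the $L^2$ density error by decaying terms plus a residual $\gamma_2\epsilon_1+\gamma_3\epsilon_2$. The gains contain $\epsilon_1^{-4}$ and $\epsilon_2^{-2}$, so these parameters must stay away from zero. We know of no later result that removes the residual for this model or shows it to be necessary.

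In this work, we show that the answer depends on the sign of a boundary index $\theta$. If the position noise has diffusion matrix $\sigma_0I$ and is independent of the velocity noise, the index of a target $p_*$ is
\begin{equation}\label{eq:isotropic}
\theta=\sigma_0^2\,\frac{\int_{\partial\Omega}p_*\,\n^T(\nabla^2\log p_*)\n}{\int_{\partial\Omega}p_*},
\end{equation}
where $\n$ is the unit normal. Our design prescribes the distribution of the velocity tracking error and does not try to make that error small. The reflecting boundary then forces the average variance of the normal velocity at the wall to equal $\theta$. This explains why the sign of $\theta$ matters.

Our results hold for any number of systems under Assumption \ref{ass}. It requires a smooth connected boundary, a smooth positive target, nondegenerate noise, time-invariant position noise, and a boundary correlation that depends only on position. Remark \ref{rem:scope} compares these hypotheses with those of \cite{source}. With power measured by the long-run average of $\E[\|u\|^2+\|v\|^4]$, our contributions are:
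\begin{enumerate}
\item[1)] for $\theta>0$, a feedback of finite power that gives exponential convergence with zero residual and needs no density estimate or communication;
\item[2)] for $\theta=0$ and $\theta<0$, feedbacks of the same kind with power at most $P$ and residuals $O(P^{-29/2})$ and $O(P^{-5/2})$, at a convergence rate independent of $P$;
\item[3)] matching lower bounds for all controls, so that exact control with finite power is possible if and only if $\theta>0$.
\end{enumerate}

Several ingredients are borrowed. Solving a stationary Fokker--Planck equation for the drift is a standard way to assign an invariant density \cite{pinsky,ma}. The integral form of stationarity that we use is the basic adjoint relation for reflected diffusions \cite{kang}. A Gaussian stationary drift whose covariance is fixed by a boundary term appears in the inert drift model of Bass, Burdzy, Chen and Hairer \cite{bass}. Boundary layers of uncontrolled self-propelled particles have been studied through moment equations \cite{caprini,duzgun}. What is new here is the index, the resulting characterization, and the optimal orders.

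Section \ref{sec:prelim} collects notation and standard facts, and Section \ref{sec:problem} states the problem. Section \ref{sec:design} gives the design and the convergence theorem. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:robots} treats mobile robots.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of vectors, matrices and tensors. For a vector field $b$ and matrix fields $M,M'$, we set $(\nabla b)_{lk}=\partial_kb_l$, $(\nabla\cdot M)_l=\sum_k\partial_kM_{lk}$ and $M:M'=\sum_{l,k}M_{lk}M'_{lk}$. Scalar differential operators act on vectors componentwise. Derivatives in $x$ are taken at fixed $v$.

Throughout, $\Omega\subset\R^n$, $n\ge2$, is a bounded domain whose boundary $\Gamma$ is connected and smooth ($C^\infty$). Let $d$ be the distance to $\Gamma$, and fix $\delta_0\in(0,1]$ such that $d$ is smooth on the collar $\{d\le3\delta_0\}$. There $\n=-\nabla d$ extends the outward normal, $\nabla\n$ is symmetric, and $(\nabla\n)\n=0$. Functions given only on $\Gamma$ are extended to be constant along normals, unless we say otherwise. The surface gradient and divergence are $\nabla_\Gamma$ and $\dv_\Gamma$. The indicator of $\{d\le\delta\}$ is $\one_\delta$.

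\subsection{Reflected diffusions}
Consider on $\bar\Omega\times\R^n$ the system
\begin{equation}\label{eq:single}
dx=v\,dt+g_1(x)\,dW_t-\nu(x)\,d\ell_t,\qquad dv=u\,dt+g_2(x,v,t)\,dW_t .
\end{equation}
Here $W_t$ is an $m$-dimensional Wiener process, and $\ell_t$ is continuous, nondecreasing, and increases only when $x\in\Gamma$. The direction $\nu$ and the diffusion matrices are
\[
\sigma=\tfrac12g_1g_1^T,\quad G=\tfrac12g_2g_1^T,\quad D=\tfrac12g_2g_2^T,\quad
A=\begin{bmatrix}\sigma&G^T\\G&D\end{bmatrix},\quad \nu=\sigma\n .
\]
Put $\kappa=\n\cdot\nu$, $\partial_\nu=\nu\cdot\nabla_x$ and $\nabla_\sigma p=\nabla\cdot(\sigma p)$. For functions of $(x,v)$, with $\nabla$ the full gradient, define
\[
L\Phi=v\cdot\nabla_x\Phi+u\cdot\nabla_v\Phi+A:\nabla^2\Phi,\qquad [\Phi,\Psi]=\nabla\Phi^TA\nabla\Psi .
\]
If $\partial_\nu\Phi=0$ on $\Gamma$, It\^o's formula for $\Phi$ has drift $L\Phi$ and no $d\ell_t$ term.

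Suppose that $g_1$ is smooth, that $g_2$ is $C^2$ and bounded together with its derivatives up to order two, and that $A\ge\lambda I$ for some $\lambda>0$. Then $\kappa\ge\lambda$. For a smooth $f$ on $\Gamma$, we call $f+d\,\partial_\nu f/\kappa$ its \emph{Neumann extension} to the collar. It equals $f$ on $\Gamma$, and its derivative $\partial_\nu$ vanishes there.

We use three standard facts for a locally Lipschitz feedback $u=u(x,v,t)$.
\begin{itemize}
\item[(F1)] System \eqref{eq:single} has a unique strong solution until $\|v\|$ becomes infinite. This follows by localization from the result for Lipschitz coefficients and smooth oblique reflection in bounded domains \cite[Case 1]{dupuis}.
\item[(F2)] For $\varphi\in C_c^\infty(\Omega\times\R^n)$ and $T>0$, the problem
\begin{equation}\label{eq:backward}
\partial_tF+LF=0,\qquad \partial_\nu F=0\ \text{ for }x\in\Gamma,
\end{equation}
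with $F(\cdot,T)=\varphi$ has a bounded solution in $C^{2,1}(\bar\Omega\times\R^n\times[0,T])$. For a drift cut off at large $\|v\|$ this is \cite[Theorem IV.5.3]{lsu}. Those solutions are bounded by $\sup|\varphi|$, so the local Schauder estimate \cite[Theorem IV.10.1]{lsu} lets one remove the cutoff.
\item[(F3)] A classical solution of \eqref{eq:backward} on $[0,1]$ satisfies
\[
\sup_{x\in\bar\Omega,\ \|v\|\le K}|F(x,v,0)|\le C_K\|F\|_{L^2(\Omega\times\{\|v\|<K+1\}\times(0,1))}.
\]
The constant depends only on $K$, $\Omega$, $\lambda$ and local bounds on $u$, $A$, $\nabla A$. This is local boundedness for conormal problems \cite[Chapter VI]{lieberman}. It applies because the principal part of $L$ can be written as $\nabla_x\cdot(\sigma\nabla_xF)+\nabla_v\cdot(2G\nabla_xF+D\nabla_vF)$.
\end{itemize}

\section{Problem formulation}\label{sec:problem}
Consider $N\ge1$ systems of the form \eqref{eq:single}, driven by independent Wiener processes:
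\begin{equation}\label{eq:system}
\begin{aligned}
dx^i&=v^i\,dt+g_1(x^i)\,dW^i_t-\nu(x^i)\,d\ell^i_t,\\
dv^i&=u^i\,dt+g_2^i(x^i,v^i,t)\,dW^i_t,\qquad i=1,\dots,N.
\end{aligned}
\end{equation}
The initial states may be random or deterministic, with $x^i(0)\in\bar\Omega$ and $\|v^i(0)\|\le K$ for some constant $K$. The following assumption is in force from now on.

\begin{assumption}\label{ass}
The domain is as in Section \ref{sec:prelim}, and:
\begin{itemize}
\item[(i)] the target probability density $p_*$ is smooth and positive on $\bar\Omega$, $g_1$ is smooth on $\bar\Omega$, and the $g_2^i$ are $C^2$ with a common bound on their derivatives of orders $0$, $1$ and $2$;
\item[(ii)] $A^i\ge\lambda I$ for all $i$, with $\lambda>0$;
\item[(iii)] on $\Gamma$, $2G^i\n=\rho(x)$ for a smooth field $\rho$ that does not depend on $(i,v,t)$.
\end{itemize}
\end{assumption}

Condition (iii) holds with $\rho=0$ when the two stages have independent noises. It places no restriction on their correlation inside $\Omega$.

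A control is \emph{admissible} if the $u^i$ are progressively measurable for a filtration in which the $W^i$ are Wiener processes, and \eqref{eq:system} has a solution for all $t\ge0$. Centralized, randomized and history-dependent laws are therefore included. A feedback is \emph{decentralized} if $u^i$ is a function of $(x^i,v^i,t)$.

Let $p(\cdot,t)$ be the density of $\frac1N\sum_i\operatorname{Law}(x^i(t))$. By It\^o's formula it is a weak solution of the mean-field equation of \cite{source},
\[
\partial_tp=-\nabla\cdot(\bar vp-\nabla_\sigma p)\ \text{ in }\Omega,\qquad \n\cdot(\bar vp-\nabla_\sigma p)=0\ \text{ on }\Gamma,
\]
where $\bar v(x,t)$ is the conditional mean velocity, given its position, of a uniformly chosen system. The \emph{residual} and the \emph{power} of a control are
\[
\res=\limsup_{t\to\infty}\|p(\cdot,t)-p_*\|_{L^2},\qquad
J=\limsup_{T\to\infty}\frac1{NT}\sum_{i=1}^N\int_0^T\E\big[\|u^i\|^2+\|v^i\|^4\big]dt .
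\]
The $L^2$ norm is taken to be infinite if there is no square-integrable density. The fourth moment is also the one used for the velocity error in \cite{source}.

\begin{problem}[Exact and optimal density control]
Decide for which targets some admissible control has $\res=0$ and $J<\infty$. For the other targets, find the order of the least residual subject to $J\le P$ as $P\to\infty$.
\end{problem}

\begin{remark}\label{rem:scope}
In \cite{source} reflection is imposed on the mean-field equation. System \eqref{eq:system} realizes it for each agent and leaves the velocity equation unchanged. Our hypotheses are stronger than those stated in \cite{source}, which allow convex Lipschitz domains in any dimension and bounded $C^2$ noise coefficients that may be degenerate, time-varying and arbitrarily correlated. On the other hand, we need neither convexity nor the limit $N\to\infty$, and we do not assume that the velocities are samples of a common vector field.
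\end{remark}

The letters $C,c$, and the constants in $O(\cdot)$, denote positive numbers that depend only on $\Omega$, $p_*$, $g_1$, $\rho$, $\lambda$ and the bound in (i). A constant $C'$ may also depend on $K$ and on the chosen design. No constant depends on $N$.

\section{Backstepping density control}\label{sec:design}
As in ordinary backstepping, we choose a virtual control $b(x)$ and work with the error $z=v-b(x)$. We then choose $u^i$ so that, in steady state, $x$ has a density $\bar p$ and $z$ is conditionally Gaussian with mean zero and covariance $S(x)I$. We treat the second step first, because it imposes a boundary condition on $b$.

\subsection{Design of the input}
\begin{definition}
Let $\bar p,b,S$ be smooth on $\bar\Omega$, with $\bar p$ a positive probability density and $S$ a positive scalar function. Put $j=\bar pb-\nabla_\sigma\bar p$. The triple $(\bar p,b,S)$ is \emph{matched} if $\nabla\cdot j=0$ in $\Omega$ and
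\begin{equation}\label{eq:matched}
j\cdot\n=0,\qquad \partial_\nu b=S\n+\rho,\qquad \partial_\nu S=0\qquad\text{on }\Gamma .
\end{equation}
\end{definition}

Fix a matched triple and drop the superscript $i$. Define
\[
\gamma=(2\pi S)^{-n/2}e^{-\|z\|^2/(2S)},\qquad \mu=\bar p\gamma,\qquad
B=\nabla b+\frac{z\nabla S^T}{2S},\qquad R=SI+2G-B\sigma .
\]
Direct differentiation gives
\begin{equation}\label{eq:gauss}
z\gamma=-S\nabla_v\gamma,\qquad
\partial_{x_k}\gamma=\Big(\frac{(B^Tz)_k}{S}-\frac{n\,\partial_kS}{2S}\Big)\gamma=-\sum_l\partial_{v_l}(B_{lk}\gamma).
\end{equation}
Let $\varphi\in C^2(\bar\Omega\times\R^n)$ have compact support, with $\partial_\nu\varphi=0$ on $\Gamma$. Write $\nabla^2_{vx}\varphi=[\partial_{v_l}\partial_{x_k}\varphi]_{lk}$. Integrating by parts over $\Omega\times\R^n$, and using \eqref{eq:gauss} and the conditions on $j$, we get
\begin{align*}
\int(v\cdot\nabla_x\varphi+\sigma:\nabla_x^2\varphi)\mu
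&=\int\nabla_x\varphi\cdot(j\gamma+z\mu-\bar p\sigma\nabla_x\gamma)\\
&=-\int\nabla_v\varphi\cdot Bj\,\gamma+\int(SI-B\sigma):\nabla^2_{vx}\varphi\;\mu .
\end{align*}
Adding the other terms of $L$,
\[
\int(L\varphi)\mu=\int\nabla_v\varphi\cdot\big(u\mu-Bj\gamma-\nabla_v\cdot(D\mu)\big)+\int R:\nabla^2_{vx}\varphi\;\mu .
\]
By \eqref{eq:matched}, $R\n=S\n+\rho-\partial_\nu b-z\,\partial_\nu S/(2S)=0$ on $\Gamma$. So the last integral equals $-\int\nabla_v\varphi\cdot(\nabla_x\cdot(R\mu))$, with no boundary term. We therefore set $u\mu=Bj\gamma+\nabla_v\cdot(D\mu)+\nabla_x\cdot(R\mu)$. Explicitly, the $i$-th system applies
\begin{equation}\label{eq:law}
u^i=-\frac{D^iz}{S}+\frac{Bj}{\bar p}+\nabla_v\cdot D^i+\nabla_x\cdot R^i
+R^i\Big(\nabla\log\frac{\bar p}{S^{n/2}}+\frac{B^Tz}{S}\Big),
\end{equation}
evaluated at $(x^i,v^i,t)$. With this law, for every $t$ and every $\varphi$ as above,
\begin{equation}\label{eq:stationary}
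\int(L\varphi)\mu=0 .
\end{equation}
The law is locally Lipschitz and grows at most cubically in $v$. Its growth is linear if $S$ is constant.

\begin{proposition}\label{prop}
Let $(\bar p,b,S)$ be matched. Under \eqref{eq:law}, each system has a unique global solution. For $t\ge1$, the state $(x^i(t),v^i(t))$ has a density $f^i_t$ with
\begin{equation}\label{eq:chi}
\|f_t^i/\mu-1\|_{L^2(\mu)}\le C'e^{-\beta t}.
\end{equation}
The rate $\beta>0$ depends only on $\Omega$, $\lambda$ and upper bounds for $\bar p$, $1/\bar p$, $S$, $\|\nabla b\|$ and $\|\nabla S\|^2/S$. Moreover, for $t\ge1$,
\begin{equation}\label{eq:consequences}
\|p(\cdot,t)-\bar p\|_{L^2}\le C'e^{-\beta t},\qquad\text{and}\qquad J\le\sup_{i,t}\int(\|u^i\|^2+\|v\|^4)\mu .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Global existence.} The law \eqref{eq:law} has the form $u=-S^{-1}B\sigma B^Tz+u_1$ with $\|u_1\|\le C'(1+\|z\|+\|B^Tz\|)$. Since $v=z+b$ and $\|B^Tb\|\le C'(1+\|z\|)$,
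\[
v\cdot u\le-\frac\lambda S\|B^Tz\|^2+C'(1+\|z\|)\|B^Tz\|+C'(1+\|z\|)^2\le C'(1+\|v\|^2).
\]
Hence, for each integer $k\ge1$, the function $V=(1+\|v\|^2)^k$ satisfies $LV\le C'_kV$ and $\partial_\nu V=0$. By (F1) and Gronwall's inequality the solution is global, and all moments of $v$ are bounded on bounded time intervals.

\emph{Poincar\'e inequality.} Let $F$ be $C^1$ with compact support in $\bar\Omega\times\R^n$, and put $\bar F(x)=\int F\gamma\,dv$. By \eqref{eq:gauss}, $\nabla\bar F=\int(\nabla_xF+B^T\nabla_vF)\gamma\,dv$. The Cauchy--Schwarz inequality gives
\[
\|\nabla\bar F\|^2\le\Big(1+\|\nabla b\|^2+\frac{n\|\nabla S\|^2}{4S}\Big)\int\|\nabla F\|^2\gamma\,dv .
\]
Write $\Var_\mu F=\int_\Omega(\Var_\gamma F)\bar p\,dx+\Var_{\bar p}\bar F$. Apply the Gaussian Poincar\'e inequality to the first term and the Poincar\'e inequality of $\Omega$ to the second. As $A\ge\lambda I$, we obtain
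\begin{equation}\label{eq:poincare}
\beta\Var_\mu F\le\int[F,F]\mu,
\end{equation}
with $\beta$ as stated. A cutoff in $v$ extends this to all bounded $C^1$ functions.

\emph{Decay.} Let $T\ge1$, and let $\varphi$ and $F$ be as in (F2). By It\^o's formula, $\E\varphi(x(T),v(T))=\E F(x(0),v(0),0)$. Let $\eta=\eta_0(v/M)$, where $\eta_0\in C_c^\infty(\R^n;[0,1])$ equals $1$ near the origin. Applying \eqref{eq:stationary} to $\eta^2F^2$ and to $\eta^2F$ gives
\begin{align*}
\frac d{dt}\int\eta^2F^2\mu&=\int\big(2\eta^2[F,F]+8\eta F[F,\eta]+F^2L(\eta^2)\big)\mu,\\
\frac d{dt}\int\eta^2F\mu&=\int\big(4\eta[F,\eta]+FL(\eta^2)\big)\mu .
\end{align*}
Because $\mu$ has Gaussian tails, $\int([\eta,\eta]+|L(\eta^2)|)\mu\to0$ as $M\to\infty$, uniformly in $t$. Also $|8\eta F[F,\eta]|\le\eta^2[F,F]+16F^2[\eta,\eta]$. Since $F$ is bounded, the first identity shows that $\int_0^T\!\int[F,F]\mu\,dt<\infty$. We may now integrate both identities in time and let $M\to\infty$. We find that $\int F\mu=\int\varphi\mu$ for all $t$, and by \eqref{eq:poincare}, for almost every $t$,
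\[
\frac d{dt}\Var_\mu F=2\int[F,F]\mu\ge2\beta\Var_\mu F .
\]
Thus $\Var_\mu F(\cdot,t)\le e^{-2\beta(T-1)}\Var_\mu\varphi$ for $t\in[0,1]$. Apply (F3) to $F-\int\varphi\mu$. As $\mu$ is bounded below on $\{\|v\|\le K+1\}$,
\[
\Big|\E\varphi(x(T),v(T))-\int\varphi\mu\Big|\le C'e^{-\beta T}(\Var_\mu\varphi)^{1/2}.
\]
Letting $\varphi$ increase to $1$ shows that $x(T)\notin\Gamma$ almost surely. The Riesz representation theorem then gives \eqref{eq:chi}.

The first bound in \eqref{eq:consequences} follows from \eqref{eq:chi} by integrating out $v$ with Jensen's inequality and averaging over $i$. The second follows from \eqref{eq:chi} and the moment bounds on $[0,1]$, because $\|u^i\|^2+\|v\|^4$ is bounded in $L^2(\mu)$ uniformly in $i$ and $t$.
\end{proof}

\subsection{Design of the virtual control}
To obtain $\bar p=p_*$, we must take $b=b_*+j/p_*$, where $b_*=\nabla_\sigma p_*/p_*$ and $j$ is divergence-free and tangent to $\Gamma$. The freedom in $j$ is enough to prescribe $\partial_\nu b$ on $\Gamma$, up to at most one scalar constraint.

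\begin{definition}[Boundary index]\label{def:index}
A \emph{weight} is a smooth function $w>0$ on $\Gamma$ such that
\begin{equation}\label{eq:weight}
\nabla_\Gamma(\kappa w)=w\,\partial_\nu\n,\qquad \int_\Gamma wp_*=1 .
\end{equation}
Put $q=\n\cdot(\partial_\nu b_*-\rho)$. If a weight exists, the \emph{boundary index} is
\[
\theta=\int_\Gamma wp_*q .
\]
If no weight exists, we set $\theta=1$.
\end{definition}

The field $\partial_\nu\n$ is tangent to $\Gamma$. Since $\Gamma$ is connected, there is at most one weight. If $\sigma(x)$ is a scalar multiple of $I$, then $w\propto1/\kappa$. If $\sigma$ is a constant matrix, then $\nabla_\Gamma\kappa=2\partial_\nu\n$ and $w\propto\kappa^{-1/2}$. For $\sigma=\sigma_0I$ and $\rho=0$ we recover \eqref{eq:isotropic}.

\begin{lemma}\label{lem:flux}
For smooth tangent fields $\tau,\tau'$ on $\Gamma$, there is a smooth divergence-free field $j$ on $\bar\Omega$ with
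\[
j=\tau,\qquad \partial_\nu j=\tau'-(\kappa\dv_\Gamma\tau+\tau\cdot\partial_\nu\n)\n\qquad\text{on }\Gamma .
\]
\end{lemma}

\begin{proof}
For a tangent field $\tau_1$, let $\xi=d\,\tau+\frac12d^2\tau_1$ near $\Gamma$, cut off inside the collar. Put $j=\nabla\cdot(\n\xi^T-\xi\n^T)$. The matrix is antisymmetric, so $\nabla\cdot j=0$. Also $j=\tau$ on $\Gamma$. The term with $\tau_1$ contributes $d\,\tau_1+O(d^2)$ to $j$, and hence $-\kappa\tau_1$ to $\partial_\nu j$ on $\Gamma$. We choose $\tau_1$ so that the tangential part of $\partial_\nu j$ is $\tau'$.

For the normal part, write $\nu=\kappa\n+\nu_1$ with $\nu_1$ tangent. From $\nabla\cdot j=0$ we get $\n^T(\nabla j)\n=-\dv_\Gamma\tau$. Differentiating $j\cdot\n=0$ along $\nu_1$ gives $\n^T(\nabla j)\nu_1=-\tau\cdot\partial_\nu\n$.
\end{proof}

\begin{lemma}\label{lem:b0}
There is a smooth field $b_0$ on $\bar\Omega$ such that $j_0=p_*b_0-\nabla_\sigma p_*$ is divergence-free and tangent to $\Gamma$, and $\partial_\nu b_0=\theta\n+\rho$ on $\Gamma$.
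\end{lemma}

\begin{proof}
Take $b_0=b_*+j_0/p_*$ with $j_0$ from Lemma \ref{lem:flux}. For any $\tau$, the tangential part of the required identity is met by the choice of $\tau'$. Define $\mathcal Df=\nabla_\Gamma f-f\,\partial_\nu\n/\kappa$ on $\Gamma$. Its adjoint is $\mathcal D^*\tau=-\dv_\Gamma\tau-\tau\cdot\partial_\nu\n/\kappa$, so the normal part reads
\begin{equation}\label{eq:surface}
\mathcal D^*\tau=p_*(\theta-q)/\kappa .
\end{equation}
We look for $\tau=\mathcal Df$. The operator $\mathcal D^*\mathcal D$ is elliptic and self-adjoint on the compact manifold $\Gamma$, and its kernel is $\ker\mathcal D$. By the Fredholm alternative, a smooth solution exists if the right side of \eqref{eq:surface} is orthogonal to $\ker\mathcal D$.

Along any curve, $\mathcal Df=0$ is a linear ordinary differential equation. So a nonzero element of $\ker\mathcal D$ never vanishes, and it is a multiple of $\kappa w$ for a weight $w$. If there is no weight, there is nothing to check. Otherwise orthogonality means $\int_\Gamma wp_*(\theta-q)=0$, which is the definition of $\theta$.
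\end{proof}

If $\theta>0$, Lemma \ref{lem:b0} says that $(p_*,b_0,\theta)$ is matched. If $\theta\le0$, we modify the target in a layer of width $\delta$ so that the variance at the wall becomes a chosen $s>0$.

\begin{lemma}\label{lem:layer}
For $s\in(0,1]$ and $\delta\in(0,\delta_0]$, there is a matched triple for which the law \eqref{eq:law} has
\[
\|\bar p-p_*\|_{L^2}\le C|s-\theta|\delta^{5/2},\qquad
J\le C\Big(s^{-1/2}+\frac{(s-\theta)^2}{\delta}\Big),\qquad \beta\ge c .
\]
\end{lemma}

\begin{proof}
Fix a smooth function $\psi_0$ on $[0,\infty)$ that is supported in $[0,1)$ and equals $y^2/2$ near $y=0$. Fix a smooth function $S_0$ on $\bar\Omega$ that is positive in $\Omega$ and equals $d^2$ on $\{d\le\delta_0\}$. Let $j_1$ be given by Lemma \ref{lem:flux} with $\tau=0$ and $\tau'=p_*(\n-\nu/\kappa)$. Define
\begin{gather*}
\psi=(s-\theta)\frac{\delta^2\psi_0(d/\delta)}{\kappa^2},\qquad
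Z=\int_\Omega p_*e^\psi,\qquad \bar p=\frac{p_*e^\psi}{Z},\\
b=b_*+\sigma\nabla\psi+\frac{j_0+(s-\theta)j_1}{p_*e^\psi},\qquad S=s+S_0 .
\end{gather*}
Then $j=(j_0+(s-\theta)j_1)/Z$ is divergence-free and tangent to $\Gamma$. On $\Gamma$ we have $S=s$, $\nabla S=0$, $\psi=0$, $\nabla\psi=0$ and $\nabla^2\psi=(s-\theta)\n\n^T/\kappa^2$. Therefore
\[
\partial_\nu b=\theta\n+\rho+(s-\theta)\frac\nu\kappa+(s-\theta)\Big(\n-\frac\nu\kappa\Big)=s\n+\rho,
\]
and the triple is matched.

For $0\le k\le3$ we have $\|\nabla^k\psi\|\le C|s-\theta|\delta^{2-k}\one_\delta$. This gives $|Z-1|\le C|s-\theta|\delta^3$ and the bound on $\bar p-p_*$. It also shows that $\bar p$, $1/\bar p$, $\nabla\bar p$, $j$, $b$ and $\nabla b$ are bounded by $C$, and that
\[
\|\nabla^2b\|\le C(1+|s-\theta|\delta^{-1}\one_\delta).
\]
Moreover $S+\|\nabla^2S\|\le C$ and $\|\nabla S\|^2\le CS$. Proposition \ref{prop} now gives $\beta\ge c$.

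Put $\hat z=z/\sqrt S$, which under $\mu$ is standard Gaussian and independent of $x$. The preceding bounds give
\[
\|B\|+\|R^i\|\le C(1+\|\hat z\|),\qquad
\|\nabla_xR^i\|\le C\|\nabla^2b\|+CS^{-1/2}(1+\|\hat z\|).
\]
Hence $\|u^i\|\le CS^{-1/2}(1+\|\hat z\|)^3+C\|\nabla^2b\|$ by \eqref{eq:law}. Finally $\int_\Omega S^{-1}dx\le Cs^{-1/2}$ and $\int\|v\|^4\mu\le C$. The bound on $J$ follows from \eqref{eq:consequences}.
\end{proof}

\subsection{Convergence of the density}
Define
\[
\omega(P)=\begin{cases}0,&\theta>0,\\ P^{-29/2},&\theta=0,\\ P^{-5/2},&\theta<0.\end{cases}
\]

\begin{theorem}\label{thm:upper}
Consider \eqref{eq:system} under Assumption \ref{ass}, with $\|v^i(0)\|\le K$. There are constants $P_0,\beta,C>0$, independent of $N$ and $K$, with the following property. For every $P\ge P_0$, some decentralized law of the form \eqref{eq:law} has $J\le P$ and satisfies, for all $t\ge1$,
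\begin{align*}
\|p(\cdot,t)-p_*\|_{L^2}&\le C'e^{-\beta t}+C\omega(P),\\
\E\big[\|v^i(t)-b(x^i(t))\|^4\big]&\le C'e^{-\beta t}+C,\qquad i=1,\dots,N.
\end{align*}
Here $C'$ may depend on $P$ and $K$, but not on $N$. If $\theta>0$, a single law with linear growth in $v$ serves for all $P\ge P_0$, and $p$ converges exponentially to $p_*$.
\end{theorem}

\begin{proof}
If $\theta>0$, apply Proposition \ref{prop} to $(p_*,b_0,\theta)$. If $\theta\le0$, let $k\ge1/\delta_0$ and apply it to the triple of Lemma \ref{lem:layer} with
\[
(s,\delta)=(k^{-2},k^{-5})\ \text{ if }\theta=0,\qquad (s,\delta)=(1,k^{-1})\ \text{ if }\theta<0 .
\]
In both cases $J\le C_1k$ and $\|\bar p-p_*\|_{L^2}\le C\omega(k)$, with $C_1$ independent of $k$. Taking $k=P/C_1$ gives the density estimate. The velocity estimate follows from \eqref{eq:chi} and $\int\|z\|^4\mu=n(n+2)\int_\Omega S^2\bar p\le C$.
\end{proof}

\begin{remark}
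The theorem of \cite{source} also allows the velocity error to be made small. This remains possible here. The triple in Lemma \ref{lem:layer} stays matched if $S$ is replaced by the constant $s$. Then $\E\|v^i-b(x^i)\|^4\to n(n+2)s^2$ and $\res\le C\delta^{5/2}$, so the two residuals can be tuned separately.
\end{remark}

\begin{remark}
If the initial states are independent, the closed-loop systems are independent. Then, for bounded $\varphi$ and all $t$, the empirical average $\frac1N\sum_i\varphi(x^i(t))$ is within $\sup|\varphi|/\sqrt N$ of its mean $\int\varphi p$ in root mean square.
\end{remark}

\section{Optimality of the design}\label{sec:lower}
We now show that no control improves on the orders in Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:system} under Assumption \ref{ass}, with $\|v^i(0)\|\le K$. There is $c>0$, independent of $N$ and $K$, such that for every $P\ge1$, every admissible control with $J\le P$ has
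\[
\res\ge c\,\omega(P).
\]
Together with Theorem \ref{thm:upper}, this shows that $p\to p_*$ in $L^2$ can be achieved with finite power if and only if $\theta>0$.
\end{theorem}

The proof uses two test functions. The first identifies the variance of the normal velocity near the wall. The second shows that making this variance small costs power. Only $\theta\le0$ needs proof, so throughout this section we assume that a weight $w$ exists. We fix a control with $J\le P$ and $\res<\infty$.

\subsection{Long-run averages}
Put $U=1+\|u\|+\|v\|^2$. Since $J<\infty$, there are times $T_k\to\infty$ along which $\sum_i\E\|v^i(T_k)\|$ is bounded. For processes $Y^i$ bounded in absolute value by a multiple of $(U^i)^2$, let $\langle Y\rangle$ be a fixed Banach limit of the bounded sequence
\[
\frac1{NT_k}\sum_{i=1}^N\int_0^{T_k}\E[Y^i(t)]\,dt .
\]
This functional is linear and positive, so it obeys the Cauchy--Schwarz inequality. It satisfies $\langle U^2\rangle\le6P$. For bounded Borel functions $f$ on $\bar\Omega$, the definition of $\res$ gives
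\begin{equation}\label{eq:marginal}
\Big|\langle f(x)\rangle-\int_\Omega fp_*\Big|\le\res\|f\|_{L^2}.
\end{equation}
Consequently, if $0<\delta\le2\delta_0$ and $\res\le\delta$,
\begin{equation}\label{eq:layermass}
\langle\one_\delta\rangle\le C\delta,\qquad \langle U\one_\delta\rangle\le C\sqrt{P\delta}.
\end{equation}
Finally, let $\Phi(x,v)$ be $C^2$ with $\partial_\nu\Phi=0$ on $\Gamma$. Suppose that $\Phi$ and $\nabla\Phi$ grow at most linearly in $v$, and that $|L\Phi|$ is bounded by a multiple of $U$. The stochastic integral in It\^o's formula is then a martingale, and the choice of $T_k$ gives
\begin{equation}\label{eq:zero}
\langle L\Phi\rangle=0 .
\end{equation}

Fix $h\in C_c^\infty(0,1)$ with $h\ge0$ and $\int h=1$. For $0<\delta\le\delta_0$ define the following functions of $d$, all of which vanish for $d\ge\delta$:
\[
h_\delta=\delta^{-1}h(d/\delta),\qquad \chi=\int_d^\infty h_\delta,\qquad \chi_1=\int_d^\infty\chi .
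\]
Then $\nabla\chi=h_\delta\n$ and $\nabla\chi_1=\chi\n$. Near $\Gamma$ we have $h_\delta=0$ and $\chi=1$. If $f$ is Lipschitz in $x$ with constant $C$ and vanishes on $\Gamma$, then $h_\delta f=O(\one_\delta)$. We use this repeatedly. With $b_0$ from Lemma \ref{lem:b0}, set
\[
z=v-b_0(x),\qquad Q_\delta=\big\langle h_\delta w\,(\n\cdot z)^2\big\rangle\ge0 .
\]

\subsection{The velocity variance at the wall}
\begin{lemma}\label{lem:wall}
If $0<\delta\le\delta_0$ and $\res\le\delta$, then $|Q_\delta-\theta|\le C\big(\sqrt{P\delta}+\res\,\delta^{-5/2}\big)$.
\end{lemma}

\begin{proof}
We construct a test function $\Phi=a(x)\cdot v+\phi(x)$ supported in $\{d\le\delta\}$. Let $a_1$ be the Neumann extension of $\partial_\nu(w\n)/\kappa$, and put
\[
a=\chi w\n-\chi_1a_1 .
\]
On $\Gamma$, $\partial_\nu a=\partial_\nu(w\n)-\kappa a_1=0$. Differentiation gives
\begin{align}
\nabla a&=h_\delta w\,\n\n^T+O(\one_\delta),\label{eq:grada}\\
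\sigma:\nabla^2a&=-h_\delta'\kappa w\n+h_\delta\big((\sigma:\nabla\n)w\n+2\partial_\nu(w\n)-\kappa a_1\big)+O(\one_\delta).\nonumber
\end{align}
Since $\nabla(h_\delta\kappa w)=-h_\delta'\kappa w\n+h_\delta\nabla(\kappa w)$, it follows that
\[
\sigma:\nabla^2a+(\nabla a+\nabla a^T)b_0=\nabla(h_\delta\kappa w)+h_\delta Y+O(\one_\delta),
\]
where
\[
Y=\partial_\nu(w\n)-\nabla(\kappa w)+(\sigma:\nabla\n+2\n\cdot b_0)w\n .
\]
On $\Gamma$ the tangential part of $Y$ is $w\partial_\nu\n-\nabla_\Gamma(\kappa w)$, which vanishes by \eqref{eq:weight}. So if $\phi_1$ is the Neumann extension of $\n\cdot Y$, then $h_\delta Y=\nabla(\chi\phi_1)+O(\one_\delta)$. Put $\phi=-h_\delta\kappa w-\chi\phi_1$. Then $\partial_\nu\phi=0$ on $\Gamma$, and
\begin{equation}\label{eq:cancel}
\sigma:\nabla^2a+(\nabla a+\nabla a^T)b_0+\nabla\phi=O(\one_\delta).
\end{equation}

Let $L_0=b_0\cdot\nabla+\sigma:\nabla^2$. Substituting $v=b_0+z$,
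\begin{align*}
L\Phi={}&z^T(\nabla a)z+z\cdot\big(\sigma:\nabla^2a+(\nabla a+\nabla a^T)b_0+\nabla\phi\big)\\
&+L_0\phi+b_0\cdot L_0a+2G^i:\nabla a+a\cdot u .
\end{align*}
By Assumption \ref{ass} and \eqref{eq:grada}, $2G^i:\nabla a=h_\delta w\,\n\cdot\rho+O(\one_\delta)$. With \eqref{eq:grada} and \eqref{eq:cancel} we obtain
\begin{equation}\label{eq:LPhi}
L\Phi=h_\delta w(\n\cdot z)^2+f(x)+O(U\one_\delta),\qquad
f=L_0\phi+b_0\cdot L_0a+h_\delta w\,\n\cdot\rho .
\end{equation}
We have $f=O(\delta^{-3}\one_\delta)$, so $\|f\|_{L^2}\le C\delta^{-5/2}$.

It remains to compute $\int fp_*$. For smooth $f_1,f_2$ with $\partial_\nu f_2=0$ on $\Gamma$, integration by parts gives
\[
\int_\Omega f_1(L_0f_2)p_*=\int_\Omega f_1\,j_0\cdot\nabla f_2-\int_\Omega p_*\nabla f_1\cdot\sigma\nabla f_2 .
\]
With $f_1=1$ this gives $\int(L_0\phi)p_*=0$, since $j_0$ is divergence-free and tangent to $\Gamma$. Applied to the components of $b_0$ and $a$, it gives
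\[
\int_\Omega(b_0\cdot L_0a)p_*=\int_\Omega h_\delta w\big((b_0\cdot\n)(j_0\cdot\n)-p_*\,\n\cdot\partial_\nu b_0\big)+O(\delta).
\]
On $\Gamma$, $j_0\cdot\n=0$ and $\n\cdot\partial_\nu b_0=\theta+\n\cdot\rho$. Therefore
\[
\int_\Omega fp_*=-\theta\int_\Omega h_\delta wp_*+O(\delta)=-\theta+O(\delta).
\]
Now average \eqref{eq:LPhi} and use \eqref{eq:marginal}--\eqref{eq:zero}.
\end{proof}

\subsection{The cost of a small variance}
\begin{lemma}\label{lem:cost}
If $0<4\delta\le\varepsilon\le\min(\delta_0,1/P)$ and $\res\le\delta$, then
\[
1\le C\Big(\sqrt{P\varepsilon}+\frac{\sqrt{Q_\delta}+\sqrt{P\delta}}{\varepsilon}\Big).
\]
\end{lemma}

\begin{proof}
We first modify the coordinates $d$ and $\n\cdot z$ so that they have no boundary term and nearly uncorrelated noises. Let $r=\int_0^d(1-\chi)$. Then $r=0$ near $\Gamma$, $r'=1-\chi$, $r''=h_\delta$ and $d-\delta\le r\le d$. Let $a_2=\n+d\,\partial_\nu\n/\kappa$ be the Neumann extension of $\n$, so that $\|a_2\|\ge1$. Let $\phi_2$ be the Neumann extension of $-\n\cdot b_0$. Put
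\[
y=a_2\cdot v+\phi_2+\frac{\n\cdot\rho}{2\kappa}\,r .
\]
Then $\partial_\nu y=0$ on $\Gamma$. In the collar,
\begin{gather*}
y=\n\cdot z+O\big(d(1+\|v\|)\big),\qquad Ly=O(U+h_\delta),\qquad Lr=O(1+\|v\|+h_\delta),\\
[y,y]\ge\lambda,\qquad [r,r]\ge\lambda(1-\one_\delta).
\end{gather*}
Also $\partial_\nu y=-\frac12r'\,\n\cdot\rho+O(d(1+\|v\|))$ and $a_2^TG^i\n=\frac12\n\cdot\rho+O(d)$. Since $r'=1$ for $d\ge\delta$,
\[
[y,r]=-r'\big(\partial_\nu y+a_2^TG^i\n\big)=O\big(\one_\delta+d(1+\|v\|)\big).
\]

Let $H(s)=\sqrt{1+s^2}-1$ and $\zeta(s)=\max(1-s,0)^3$, and take
\[
\Phi=\varepsilon H(y/\varepsilon)\,\zeta(r/\varepsilon).
\]
This function is $C^2$, is supported in $\{d\le2\varepsilon\}$, and meets the conditions for \eqref{eq:zero}. Omitting the arguments of $H$ and $\zeta$,
\[
L\Phi=\zeta H'Ly+H\zeta'Lr+\frac1\varepsilon\big(\zeta H''[y,y]+2H'\zeta'[y,r]+H\zeta''[r,r]\big).
\]
We have $0\le H\le|y|/\varepsilon$ and $|H'|\le\min(1,|y|/\varepsilon)$, and $H''$ and $\zeta''$ are nonnegative. Hence, for a constant $C_1$,
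\begin{equation}\label{eq:sub}
L\Phi\ge\frac\lambda\varepsilon(\zeta H''+H\zeta'')(1-\one_\delta)-C_1(1+\|v\|)H|\zeta'|
-C\Big(U\one_{2\varepsilon}+\frac{\one_\delta+h_\delta|y|}{\varepsilon}\Big).
\end{equation}
The quantity $C_1(1+\|v\|)H|\zeta'|$ is always at most $CU/\varepsilon$. We distinguish three cases.
\begin{itemize}
\item If $d\le\delta$, it is at most $CU\one_\delta/\varepsilon$.
\item If $d>\delta$ and $C_1(1+\|v\|)\le\lambda/\varepsilon$, it is at most $\lambda H\zeta''/(2\varepsilon)$, because $|\zeta'|\le\zeta''/2$.
\item Otherwise $\varepsilon^{-2}\le CU$, so it is at most $C\varepsilon U^2$.
\end{itemize}
Next, $\zeta''\ge6\zeta$ and $H''=(1+H)^{-3}\ge1-3H$, so $\zeta H''+\frac12H\zeta''\ge\zeta$. Also $h_\delta|y|\le h_\delta|\n\cdot z|+CU\one_\delta$. Thus \eqref{eq:sub} gives
\[
L\Phi\ge\frac\lambda\varepsilon\zeta\,(1-\one_\delta)
-C\Big(U\one_{2\varepsilon}+\varepsilon U^2+\frac{U\one_\delta+h_\delta|\n\cdot z|}{\varepsilon}\Big).
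\]

We average this inequality. On $\{\varepsilon/4<d\le\varepsilon/2\}$ we have $\zeta(1-\one_\delta)\ge1/8$. By \eqref{eq:marginal}, the first term therefore has average at least $c-C\res\varepsilon^{-1/2}\ge c-C\sqrt\varepsilon$. For the others we use \eqref{eq:layermass} and
\[
\langle\varepsilon U^2\rangle\le6P\varepsilon\le6\sqrt{P\varepsilon},\qquad
\langle h_\delta|\n\cdot z|\rangle\le\langle h_\delta/w\rangle^{1/2}Q_\delta^{1/2}\le CQ_\delta^{1/2}.
\]
Since $\langle L\Phi\rangle=0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In each case below, $\delta\ge c\,\omega(P)$. We may therefore assume $\res\le\delta$.

Let $\theta<0$, and take $\delta=\eta/P$ with $0<\eta\le\delta_0$. Since $Q_\delta\ge0$, Lemma \ref{lem:wall} gives $|\theta|\le C(\sqrt\eta+\res\delta^{-5/2})$. Fix $\eta$ so that $C\sqrt\eta\le|\theta|/2$. Then $\res\ge cP^{-5/2}$.

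Let $\theta=0$, and take $\varepsilon=\eta/P$ and $\delta=\eta_1P^{-5}$ with $0<4\eta_1\le\eta\le\delta_0$. Fix $\eta$ so small that the first term on the right in Lemma \ref{lem:cost} contributes at most $1/2$. Then
\[
\sqrt{Q_\delta}+\sqrt{\eta_1}\,P^{-2}\ge2c_1P^{-1},
\]
with $c_1>0$ independent of $\eta_1$. If $\sqrt{\eta_1}\le c_1$, this and Lemma \ref{lem:wall} give
\[
c_1^2P^{-2}\le Q_\delta\le C\big(\sqrt{\eta_1}\,P^{-2}+\res\delta^{-5/2}\big).
\]
Fix $\eta_1$ so that also $C\sqrt{\eta_1}\le c_1^2/2$. Then $\res\ge cP^{-2}\delta^{5/2}$, which is a constant multiple of $P^{-29/2}$.
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} does not depend on how $u^i$ is generated. It therefore applies to the longer strict-feedback chains of \cite[Remark 1]{source}, provided that their first two stages satisfy Assumption \ref{ass} and the state of the third stage is read as $u^i$ in $J$. We do not prove matching upper bounds for those chains.
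\end{remark}

\section{Density control of mobile robots}\label{sec:robots}
Consider omnidirectional robots in the plane:
\begin{align*}
dx^i&=v^i\,dt+\sqrt{2\sigma_0}\,dW^{i,1}_t-\sigma_0\n\,d\ell_t^i,\\
M^i\,dv^i&=\big(\tau^i-F^i(v^i)\big)dt+f^i\,dW^{i,2}_t .
\end{align*}
Here $M^i$ is a constant inertia matrix, $F^i$ is the friction, $\tau^i$ is the applied force, $f^i$ is a constant invertible matrix, and all the Wiener processes are independent. The substitution $\tau^i=M^iu^i+F^i(v^i)$ gives \eqref{eq:system} with $G^i=0$ and $D^i=\frac12(M^i)^{-1}f^i(f^i)^T(M^i)^{-T}$. We assume that the eigenvalues of the $D^i$ lie in a fixed compact subset of $(0,\infty)$.

The index is given by \eqref{eq:isotropic}. In particular, no smooth positive log-concave target is the $L^2$ limit of $p$ under a control of finite power.

For a concrete family, let $\Omega$ be the unit disk and $p_*\propto e^{\alpha\|x\|^2/2}$. Then $\theta=\sigma_0^2\alpha$. For $\alpha>0$, the triple $(p_*,\sigma_0\alpha x,\sigma_0^2\alpha)$ is matched, with $j=0$ and $R^i=0$. The law \eqref{eq:law} reduces to the linear feedback
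\[
u^i=-\frac{1}{\sigma_0^2\alpha}D^i\big(v^i-\sigma_0\alpha x^i\big),
\]
and the density converges exponentially to $p_*$. For the uniform target, $\alpha=0$, the least residual at large power $P$ is of order $P^{-29/2}$. For a truncated Gaussian target, $\alpha<0$, it is of order $P^{-5/2}$.

\section{Conclusion}
For reflected two-stage systems satisfying Assumption \ref{ass}, the residual of backstepping density control can be removed with finite power exactly when the boundary index is positive. In the remaining cases we found the optimal order of the residual as a function of the power, and showed that decentralized feedback attains it. The results do not cover degenerate noise, time-varying position noise, or domains with corners, such as the square used in the simulation of \cite{source}. These cases, and exact designs for longer chains, are left open.

\end{document}
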